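# A Penalty Proof of Mordukhovich's Stability Theorem for Parametric Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mordukhovich's theorem on the Lipschitz-like property of solution maps to generalized equations in Asplund spaces, with a strictly differentiable base and a locally closed-graph, sequentially normally compact field. One penalty lemma replaces the coderivative criterion, the normal cone calculus, and the calculus of sequential normal compactness used in the original proof. We obtain the sufficient condition for stability, its necessity under the original surjectivity/normality or regularity/qualification hypotheses, and, under the same hypotheses, the exact Lipschitzian bound for finite-dimensional parameters.

*Keywords:* Generalized equations, Lipschitz-like property, coderivatives, Ekeland's principle, penalization

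*Mathematics Subject Classification:* 49J52, 49J53, 90C31

## 1. Introduction

Consider a parametric *generalized equation* in the sense of Robinson [16],

$$0\in f(x,y)+Q(x,y),\tag{1}$$

with a single-valued *base* $f\colon X\times Y\to Z$ and a set-valued *field* $Q\colon X\times Y\rightrightarrows Z$. Its *solution map* is

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(x,y)\}.\tag{2}$$

A basic problem of sensitivity analysis is to decide from $f$ and $Q$ whether $S$ has Aubin's Lipschitz-like property [1]. Mordukhovich [11, Theorem 4.1] answered this in terms of an adjoint generalized equation. His setting is that of Asplund spaces, a strictly differentiable base, and a locally closed-graph, sequentially normally compact (SNC) field, under surjectivity or regularity hypotheses. Our aim is to prove that result, restated as Theorem 4.1 below, directly from the definitions and a few classical tools.

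The proof in [11] combines the coderivative criterion and its modulus estimates [12, Theorem 4.10], two rules for normals to inverse images [13, 14], and two results on preservation of the SNC property [14]. We use none of these. Instead, we minimize approximately, over the graph of $Q$, a convex test function plus a large multiple of the residual $\|f(x,y)+z\|$. The hypotheses keep the multiplier of the residual bounded, so the penalty term must vanish, and the subgradient of the test function can then be read off. The test function $\|x-u\|$ gives both stability and the sharp upper bound on the modulus. The positive part of an affine function gives the upper estimate of the coderivative of $S$. Thus Ekeland's principle and the fuzzy sum rule are each applied *once* in the whole proof, the latter only to a convex function on a closed set. The converse statements need two elementary estimates and, in the surjective case, Graves' theorem.

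The ingredients have a long history. Applying Ekeland's principle on a graph with a weighted metric, followed by a sum rule, is the method of Ioffe [8]; Cuong and Kruger [2] describe its successive stages for implicit multifunctions. Obtaining multipliers from growing penalties is familiar from McShane [10]. Closest in purpose are Ledyaev and Zhu [9], who obtain a metric estimate and a coderivative description of an implicit multifunction from a solvability theorem for functions, and Huy and Yao [7], who derive pointbased stability conditions in Asplund spaces from Ekeland's principle and subgradient estimates for marginal functions. Estimates of normals are also commonly deduced from an error bound by a further variational argument; see, e.g., [17]. The simplification offered here is that a single lemma, with a free choice of test function and seminorm, gives all the upper estimates without an intermediate error bound, marginal function, or stability criterion.

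Section 2 lists the definitions and tools. Section 3 proves the penalty lemma and computes the coderivative of $S$. Section 4 proves the stability theorem. There we also explain why two clauses of [11, Theorem 4.1] must be read with the hypotheses used in its proof, and we deduce the companion result for nonsmooth bases [11, Theorem 4.4].

All spaces are Banach, and products carry the sum norm. We write $\mathbb B$ for the closed unit ball and $B(a,r)$ for the closed ball with center $a$ and radius $r$.

## 2. Basic Definitions and Classical Tools

A mapping $F\colon X\rightrightarrows Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\ell\ge0$ if, for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,

$$F(x)\cap V\subset F(u)+\ell\|x-u\|\mathbb B\quad\text{for all }x,u\in U.\tag{3}$$

The infimum of the moduli is $\operatorname{lip}F(\bar x,\bar y)$, with $\inf\emptyset=\infty$.

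For a set $\Omega$, a point $a\in\Omega$, and $\varepsilon\ge0$, the *$\varepsilon$-normals* form the set

$$\widehat N_\varepsilon(a;\Omega):=\Big\{a^*\ \Big|\ \limsup_{\Omega\ni b\to a}\frac{\langle a^*,b-a\rangle}{\|b-a\|}\le\varepsilon\Big\},\qquad \widehat N:=\widehat N_0 .$$

Consider sequences $a_k^*\in\widehat N_{\varepsilon_k}(a_k;\Omega)$ with $\Omega\ni a_k\to a$ and $0<\varepsilon_k\to0$. Their weak\* limits form the *normal cone* $N(a;\Omega)$. The set $\Omega$ is *SNC* at $a$ if each such sequence that tends to zero weak\* also tends to zero in norm. A mapping is SNC if its graph is.

The *normal coderivative* of $F$ is

$$D_N^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\}.$$

The *mixed coderivative* $D_M^*F$ is defined in the same way, except that the $Y^*$-components of the approximating $\varepsilon_k$-normals must converge in norm. At the given point, $F$ is *strongly coderivatively normal* if $D_M^*F=D_N^*F$, and *normally regular* if $N=\widehat N$ for its graph. The first property follows from the second, and it also holds whenever $\dim Y<\infty$.

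A mapping $f$ is *strictly differentiable* at a point, with derivative $A$, if for each $\eta>0$ the mapping $f-A$ is $\eta$-Lipschitz near that point. The *Fréchet subdifferential* $\widehat\partial\theta(a)$ consists of those $a^*$ for which $\theta(b)\ge\theta(a)+\langle a^*,b-a\rangle-o(\|b-a\|)$. For convex $\theta$ it is the usual subdifferential $\partial\theta(a)$.

A space is *Asplund* if its separable subspaces have separable duals. Finite products and quotients of Asplund spaces are Asplund, and bounded sequences in their duals have weak\* convergent subsequences; see [12, 15]. Besides these facts and the subdifferential rules for continuous convex functions, we use three results.

**Ekeland's principle** [4]. *Let $\psi\ge0$ be continuous on a complete metric space with metric $d$. For every point $a$ there is a point $w$ with $d(w,a)\le\psi(a)$ that minimizes $\psi+d(\cdot,w)$.*

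**Fabian's fuzzy sum rule** ([5]; see also [12, Theorem 2.33]). *In an Asplund space, let $w$ locally minimize $\theta_1+\dots+\theta_m$ over a set $\Omega$, where $\Omega$ is closed and the $\theta_i$ are Lipschitz around $w$. For every $\gamma>0$ there are $w_0\in\Omega\cap B(w,\gamma)$, $w_i\in B(w,\gamma)$, and $\xi_i\in\widehat\partial\theta_i(w_i)$ with $-(\xi_1+\dots+\xi_m)\in\widehat N_\gamma(w_0;\Omega)$.*

**Graves' theorem** ([6]; see also [3, Section 5D]). *For every bounded linear surjection $T\colon X\to Z$ there is $c>0$ such that $g(B(\bar x,r))\supset B(g(\bar x),cr)$ whenever $g-T$ is $c$-Lipschitz on $B(\bar x,r)$.*

## 3. Penalization and Coderivatives of Solution Maps

Write $p=(x,y)\in P:=X\times Y$ and $w=(p,z)\in P\times Z$. Put $G:=\operatorname{gph}S$ and $\Theta:=\operatorname{gph}Q$. Fix $\bar p=(\bar x,\bar y)\in G$, and let $\bar z:=-f(\bar p)$ and $\bar w:=(\bar p,\bar z)$. Throughout this section we assume the following.

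**(H)** The spaces $X,Y,Z$ are Asplund, $f$ is strictly differentiable at $\bar p$, and $\Theta$ is locally closed around $\bar w$ and SNC at $\bar w$.

**(QC)** With $A:=\nabla f(\bar p)$, the *adjoint generalized equation* $0\in A^*z^*+D_N^*Q(\bar w)(z^*)$ has no solution other than $z^*=0$.

Let $A_x,A_y$ be the partial derivatives of $f$ at $\bar p$. Define the cone

$$\Gamma:=\bigcup_{z^*\in Z^*}\big[A^*z^*+D_N^*Q(\bar w)(z^*)\big]\subset P^*.$$

We call $(p_k^*,z_k^*)$ an *adjoint sequence* if

$$(p_k^*-A^*z_k^*,-z_k^*)\in\widehat N_{\varepsilon_k}(w_k;\Theta)\quad\text{for some }\Theta\ni w_k\to\bar w,\ \ \varepsilon_k\to0.\tag{4}$$

**Lemma 3.1 (compactness of adjoint sequences).** *Let $(p_k^*,z_k^*)$ be an adjoint sequence with $(p_k^*)$ bounded. Then $(z_k^*)$ is bounded, and a subsequence of $(p_k^*)$ converges weak\* to some $p^*\in\Gamma$, the convergence being in norm if $p^*=0$.*

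**Proof.** Suppose first that $(z_k^*)$ is bounded, and pass to a subsequence with $(p_k^*,z_k^*)\to(p^*,z^*)$ weak\*. By (4), $p^*\in A^*z^*+D_N^*Q(\bar w)(z^*)$. If $p^*=0$, then $z^*=0$ by (QC). The SNC property then makes the left side of (4) tend to zero in norm, so $\|z_k^*\|\to0$ and $\|p_k^*\|\to0$.

If $\|z_k^*\|\to\infty$ along a subsequence, division by $\|z_k^*\|$ gives an adjoint sequence whose first components tend to zero and whose second components have norm one. This contradicts the preceding paragraph. □

The next lemma is the only variational step in the proof of Theorem 4.1.

**Lemma 3.2 (penalty lemma).** *Let $G\ni p_k\to\bar p$. Let $\varphi_k\colon P\to[0,\infty)$ be convex functions and $\rho_k$ seminorms on $P$, all with a common Lipschitz constant. Suppose that $t_k:=\varphi_k(p_k)\to0$ and*

$$\varphi_k(p)>0\quad\text{whenever }p\in G\text{ and }\rho_k(p-p_k)\le t_k.\tag{5}$$

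*Then there are an adjoint sequence $(p_k^*,z_k^*)$ and points $q_k\in P$ such that, for all large $k$,*

$$-p_k^*\in\partial\varphi_k(q_k)+\partial\rho_k(0)\quad\text{and}\quad\varphi_k(q_k)>0.\tag{6}$$

**Proof.** Taking $p=p_k$ in (5) shows that $\delta_k:=\sqrt{t_k}>0$. For large $k$ choose positive $\eta_k\to0$ such that $f-A$ is $\eta_k$-Lipschitz on $B(p_k,2\delta_k)$. Put $M_k:=\eta_k^{-1/2}$, so that $M_k\to\infty$ and $M_k\eta_k\to0$.

Fix $r>0$ such that $\Theta\cap B(\bar w,r)$ is closed and $f$ is continuous on $B(\bar p,r)$. The former set is complete in the equivalent norm $|w|_k:=\rho_k(p)+\delta_k\|w\|$. For large $k$ it contains $a_k:=(p_k,-f(p_k))$. Apply Ekeland's principle on this set to

$$\psi_k(p,z):=\varphi_k(p)+M_k\|f(p)+z\|,$$

starting from $a_k$, where $\psi_k(a_k)=t_k$. We obtain a minimizer $\tilde w_k=(\tilde p_k,\tilde z_k)$ of $\psi_k+|\cdot-\tilde w_k|_k$ with

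$$\rho_k(\tilde p_k-p_k)\le t_k,\qquad\|\tilde w_k-a_k\|\le\delta_k.\tag{7}$$

In particular, $\tilde w_k\to\bar w$.

Linearize the residual by setting $h_k(p,z):=f(\tilde p_k)+A(p-\tilde p_k)+z$. The convex Lipschitz function

$$\theta_k(w):=\varphi_k(p)+\rho_k(p-\tilde p_k)+M_k\|h_k(w)\|+(\delta_k+M_k\eta_k)\|w-\tilde w_k\|$$

majorizes $\psi_k+|\cdot-\tilde w_k|_k$ near $\tilde w_k$ and agrees with it at $\tilde w_k$. Hence $\tilde w_k$ locally minimizes $\theta_k$ over $\Theta$ for large $k$.

If $h_k(\tilde w_k)=0$, then $\tilde p_k\in G$, and so $\varphi_k(\tilde p_k)>0$ by (5) and (7). In either case, continuity gives $\gamma_k\in(0,1/k)$ with

$$\varphi_k(p)+\|h_k(w)\|>0\quad\text{for all }w=(p,z)\in B(\tilde w_k,\gamma_k).\tag{8}$$

The fuzzy sum rule provides points $w_k'=(q_k,z_k')$ and $w_k\in\Theta$ in this ball, and $\xi_k\in\partial\theta_k(w_k')$ with $-\xi_k\in\widehat N_{\gamma_k}(w_k;\Theta)$. Every subgradient of the seminorm $\rho_k$ belongs to $\partial\rho_k(0)$. By convex calculus, therefore,

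$$\xi_k=(-p_k^*+A^*z_k^*,\,z_k^*)+e_k^*,$$

where

$$-p_k^*\in\partial\varphi_k(q_k)+\partial\rho_k(0),\qquad z_k^*\in M_k\,\partial\|\cdot\|\big(h_k(w_k')\big),\qquad\|e_k^*\|\le\delta_k+M_k\eta_k.$$

Thus (4) holds with $\varepsilon_k=\gamma_k+\delta_k+M_k\eta_k$, and $(p_k^*)$ is bounded. By Lemma 3.1, $\|z_k^*\|<M_k$ for large $k$. Subgradients of a norm at nonzero points have norm one, so $h_k(w_k')=0$. Now (8) gives $\varphi_k(q_k)>0$. □

When the field does not depend on $x$, we have $\Theta=X\times\Theta_0$, where $\Theta_0$ is the graph of $Q\colon Y\rightrightarrows Z$. Directly from the definition,

$$\widehat N_\varepsilon((x,y,z);\Theta)=\varepsilon\mathbb B\times\widehat N_\varepsilon((y,z);\Theta_0).\tag{9}$$

So the SNC property and normal regularity mean the same for $\Theta$ and for $\Theta_0$, and

$$D_N^*Q(\bar w)(z^*)=\{0\}\times D_N^*Q(\bar y,\bar z)(z^*).\tag{10}$$

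We can now recover the coderivative formulas of [11, Theorem 3.1] in the present setting.

**Theorem 3.3 (normals to the graph of the solution map).** *Under* (H) *and* (QC) *one has $N(\bar p;G)\subset\Gamma$. Equality holds in each of the following cases:*

(i) *$Q=Q(y)$ and $A_x$ is surjective.*

(ii) *$Q$ is normally regular at $\bar w$. In this case $S$ is normally regular at $\bar p$.*

**Proof.** Let $v^*$ be the weak\* limit of a necessarily bounded sequence $v_k^*\in\widehat N_{\varepsilon_k}(p_k;G)$, where $G\ni p_k\to\bar p$ and $0<\varepsilon_k\to0$. Choose $r_k\in(0,1)$ such that $\langle v_k^*,p-p_k\rangle\le2\varepsilon_kr_k$ on $G\cap B(p_k,r_k)$. Then Lemma 3.2 applies to

$$\varphi_k(p):=\max\{0,\ 3\varepsilon_kr_k-\langle v_k^*,p-p_k\rangle\},\qquad\rho_k(p):=3\varepsilon_k\|p\|.$$

Where $\varphi_k$ is positive, its only subgradient is $-v_k^*$. Hence (6) gives $\|p_k^*-v_k^*\|\le3\varepsilon_k$, and $v^*\in\Gamma$ by Lemma 3.1.

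For the opposite inclusion, let $p\in G$ and let $f-A$ be $\eta$-Lipschitz near $p$. For $q\in G$ we have $(q,-f(q))\in\Theta$ and

$$\langle p^*,q-p\rangle=\big\langle(p^*-A^*z^*,-z^*),\,(q-p,f(p)-f(q))\big\rangle-\langle z^*,f(q)-f(p)-A(q-p)\rangle.$$

Consequently, with $\varepsilon':=(1+\|A\|+\eta)\varepsilon+\eta\|z^*\|$,

$$(p^*-A^*z^*,-z^*)\in\widehat N_\varepsilon((p,-f(p));\Theta)\ \Longrightarrow\ p^*\in\widehat N_{\varepsilon'}(p;G).\tag{11}$$

In case (ii), take $p=\bar p$ and $\varepsilon=0$, and let $\eta\downarrow0$. This gives $\Gamma\subset\widehat N(\bar p;G)\subset N(\bar p;G)\subset\Gamma$.

In case (i), let $p^*\in\Gamma$. By definition there is an adjoint sequence converging weak\* to some $(p^*,z^*)$, with points $w_k=(x_k,y_k,z_k)$ in (4). By (9), we may replace $(x_k)$ by any sequence tending to $\bar x$. Since $f(\bar x,y_k)+z_k\to0$, Graves' theorem shows that, for each small $r>0$ and all large $k$, the equation $f(x,y_k)=-z_k$ has a solution in $B(\bar x,r)$. We can therefore choose $x_k\to\bar x$ with $z_k=-f(x_k,y_k)$ for large $k$. Applying (11) at $(x_k,y_k)\in G$, with $\eta=\eta_k\to0$, gives $p^*\in N(\bar p;G)$. □

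## 4. Conditions for Lipschitzian Stability and Exact Bounds

We keep the notation of Section 3, but (H) and (QC) are no longer standing assumptions. The stability condition and the candidate for the exact bound are

$$\big[(x^*,0)\in A^*z^*+D_N^*Q(\bar w)(z^*)\big]\Longrightarrow x^*=0,\ z^*=0,\tag{12}$$

$$\lambda:=\sup\{\|x^*\|\mid(x^*,-y^*)\in\Gamma,\ \|y^*\|\le1\}.\tag{13}$$

Note that (12) implies (QC).

When $Q=Q(y)$, these can be expressed through the *partial adjoint generalized equation*

$$0\in A_y^*z^*+D_N^*Q(\bar y,\bar z)(z^*).\tag{14}$$

Indeed, by (10), condition (12) says that (14) has only the zero solution, (QC) says that (14) has only the zero solution in $\ker A_x^*$, and

$$\lambda=\sup\big\{\|A_x^*z^*\|\ \big|\ \exists\,y^*\in D_N^*Q(\bar y,\bar z)(z^*)\text{ with }\|A_y^*z^*+y^*\|\le1\big\}.\tag{15}$$

**Theorem 4.1 (Mordukhovich's characterizations of Lipschitzian stability).** *Let $X,Y$ be Asplund, let $f$ be strictly differentiable at $\bar p\in\operatorname{gph}S$, and let $Q$ be locally closed-graph around $\bar w$ and SNC at $\bar w$.*

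(i) *Let $Z$ be Banach, $A_x$ surjective, and $Q=Q(y)$. If* (14) *has only the zero solution, then $S$ is Lipschitz-like around $\bar p$. The converse holds if $S$ is strongly coderivatively normal at $\bar p$, in particular if $\dim Y<\infty$. If $S$ has this normality property and $\dim X<\infty$, then $\operatorname{lip}S(\bar p)$ equals* (15).

(ii) *Let $Z$ be Asplund and $Q$ normally regular at $\bar w$. Then* (12) *implies that $S$ is Lipschitz-like around $\bar p$. Under* (QC), *and so in particular under* (12), *the map $S$ is normally regular at $\bar p$, condition* (12) *is also necessary, and $\operatorname{lip}S(\bar p)$ equals* (13) *if $\dim X<\infty$.*

*In particular, if $Q=Q(y)$ in* (ii), *it suffices for the Lipschitz-like property that* (14) *have only the zero solution. Provided that* (14) *has no nonzero solution in $\ker A_x^*$, this condition is also necessary, and $\operatorname{lip}S(\bar p)$ equals* (15) *if $\dim X<\infty$.*

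**Proof.** In (i), the space $Z$ is isomorphic to a quotient of $X$ and so is Asplund, while (QC) holds because $A_x^*$ is injective. In (ii), each assertion has (QC) or the stronger condition (12) among its hypotheses. We may thus assume (H) and (QC) throughout. The normal regularity of $S$ in (ii) is given by Theorem 3.3. In view of the reformulations preceding the theorem, it remains to treat (12) and (13).

*Step 1: sufficiency and the upper bound.* Suppose that $\ell_k$ are numbers with $\inf_k\ell_k>0$, none of which is a modulus of $S$ around $\bar p$. By the failure of (3), there are $p_k=(x_k,y_k)\in G$ and $u_k\in X$ with $p_k\to\bar p$, $u_k\to\bar x$, and

$$y_k\notin S(u_k)+\ell_k\|x_k-u_k\|\mathbb B.$$

This is exactly condition (5) for

$$\varphi_k(x,y):=\|x-u_k\|,\qquad\rho_k(x,y):=\|y\|/\ell_k.$$

Lemma 3.2 gives an adjoint sequence with $p_k^*=(x_k^*,-y_k^*)$ satisfying

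$$\|x_k^*\|=1,\qquad\|y_k^*\|\le1/\ell_k.$$

By Lemma 3.1, a subsequence converges weak\* to a *nonzero* element $(x^*,-y^*)\in\Gamma$.

If $S$ is not Lipschitz-like, take $\ell_k=k$. Then $y^*=0$ and $x^*\ne0$, so (12) fails. This proves sufficiency.

If $\dim X<\infty$ and $0<\ell<\operatorname{lip}S(\bar p)$, take $\ell_k=\ell$. Then $\|x^*\|=1$ and $\|y^*\|\le1/\ell$, so $\lambda\ge\ell$ because $\Gamma$ is a cone. Hence $\operatorname{lip}S(\bar p)\le\lambda$.

*Step 2: necessity and the lower bound.* We use a standard estimate (cf. [12, Theorem 1.43]) and include its proof. Let $\ell$ be a modulus of $S$, and let $(x^*,-y^*)\in\widehat N_\varepsilon((x,y);G)$ with $(x,y)\in G$ near $\bar p$. For a unit vector $e\in X$ and small $t>0$, inclusion (3) gives $y_t\in S(x+te)$ with $\|y_t-y\|\le\ell t$. Thus

$$t\langle x^*,e\rangle-\ell t\|y^*\|\le\langle x^*,te\rangle-\langle y^*,y_t-y\rangle\le(\varepsilon+o(1))(1+\ell)t,$$

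and so $\|x^*\|\le\ell\|y^*\|+\varepsilon(1+\ell)$. Passing to the limit, with the weak\* lower semicontinuity of the norm, we get

$$\|x^*\|\le\ell\|y^*\|\quad\text{whenever }x^*\in D_M^*S(\bar p)(y^*).\tag{16}$$

Now $D_M^*S(\bar p)=D_N^*S(\bar p)$, by assumption in (i) and by normal regularity in (ii). In both cases $N(\bar p;G)=\Gamma$ by Theorem 3.3. The inequality in (16) therefore holds for every $(x^*,-y^*)\in\Gamma$, which gives $\lambda\le\operatorname{lip}S(\bar p)$. It also shows that the premise of (12) forces $x^*=0$, and then $z^*=0$ by (QC). □

**Remark 4.2 (reading the original statement).** Theorem 4.1 makes explicit two hypotheses that are used in the proof in [11]. Neither can be dropped.

(a) The wording of [11, Theorem 4.1(ii)] asserts normal regularity of $S$ before mentioning (QC), while its proof obtains it under (QC). Without (QC) the assertion is false. Take $X=Y=Z=\mathbb R$, $f(x,y)=xy$, $Q\equiv\{0\}$, and $\bar p=0$. Then $G$ is the union of the axes, $\widehat N(0;G)=\{0\}$, and $N(0;G)$ contains both axes. The exact bound formula fails too, since $\lambda=0$ and $\operatorname{lip}S(0,0)=\infty$.

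(b) In the formula of (i), the assumption $\dim X<\infty$ is additional to strong coderivative normality. Take $X=Z=\mathbb R$, $Y=\ell^2$ with its standard basis $(e_k)$, $f(x,y)=-x$, $Q(y)=[-\|y\|,\infty)$, and $\bar p=0$. The field is SNC, because $\varepsilon$-normals $(y^*,-z^*)$ to its graph satisfy $\|y^*\|\le|z^*|+2\varepsilon$. The map $S(x)=\{y\mid\|y\|\ge-x\}$ has modulus $1$. However, the normals $(-e_k,-1)$ to the graph of $Q$ at $(e_k/k,-1/k)$ converge weak\* to $(0,-1)$. So every $z^*>0$ solves (14), and $\lambda=\infty$.

Step 1 used neither surjectivity nor regularity. It therefore also yields [11, Theorem 4.4], once a nonsmooth base is absorbed into the field.

A mapping $f$ that is Lipschitz around $\bar p$ is *strictly Lipschitzian* at $\bar p$ if the quotients $(f(p_k+t_kv)-f(p_k))/t_k$ have a norm convergent subsequence whenever $p_k\to\bar p$, $t_k\downarrow0$, and $v$ lies in a fixed neighborhood of zero. For such mappings on Asplund spaces, the scalarization formula [13, Theorem 5.2] states that $D_N^*f(\bar p)(z^*)=\partial\langle z^*,f\rangle(\bar p)$. Here $\partial g(\bar p):=\{p^*\mid(p^*,-1)\in N((\bar p,g(\bar p));\operatorname{epi}g)\}$. We need this formula only for the following supplement.

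**Corollary 4.3 (nonsmooth bases).** *Let $X,Y,Z$ be Asplund, let $f$ be strictly Lipschitzian at $\bar p\in\operatorname{gph}S$, and let $Q$ be locally closed-graph around $\bar w$ and SNC at $\bar w$. Replace $A^*z^*$ by $\partial\langle z^*,f\rangle(\bar p)$ in* (12) *and in the definition of $\Gamma$. Then* (12) *implies that $S$ is Lipschitz-like around $\bar p$, with $\operatorname{lip}S(\bar p)\le\lambda$ if $\dim X<\infty$.*

**Proof.** We apply Step 1 to the base $0$ and the field $F:=f+Q$, whose graph is locally closed around $(\bar p,0)$. It suffices to show that $F$ is SNC there and that

$$D_N^*F(\bar p,0)(z^*)\subset\partial\langle z^*,f\rangle(\bar p)+D_N^*Q(\bar w)(z^*).\tag{17}$$

Let $L$ be a Lipschitz constant of $f$ near $\bar p$. Take $\varepsilon_k$-normals $(p_k^*,-z_k^*)$ to $\operatorname{gph}F$ at $(p_k,f(p_k)+z_k)$ that converge weak\* to $(p^*,-z^*)$, where $\Theta\ni w_k=(p_k,z_k)\to\bar w$ and $0<\varepsilon_k\to0$. Then $w_k$ locally minimizes over $\Theta$ the function

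$$\big[\langle z_k^*,f(p)+z\rangle-\langle p_k^*,p\rangle\big]+2(1+L)\varepsilon_k\|w-w_k\|.$$

The fuzzy sum rule gives $q_k\to\bar p$, $\Theta\ni w_k'\to\bar w$, $\varepsilon_k'\to0$, and $a_k^*\in\widehat\partial\langle z_k^*,f\rangle(q_k)$ with

$$(p_k^*-a_k^*,-z_k^*)\in\widehat N_{\varepsilon_k'}(w_k';\Theta).$$

For large $k$ we have $\|a_k^*\|\le L\|z_k^*\|$ and $(a_k^*,-z_k^*)\in\widehat N((q_k,f(q_k));\operatorname{gph}f)$. Hence $(a_k^*)$ has weak\* subsequential limits, and each such limit $a^*$ satisfies

$$a^*\in D_N^*f(\bar p)(z^*)=\partial\langle z^*,f\rangle(\bar p),\qquad p^*-a^*\in D_N^*Q(\bar w)(z^*).$$

This proves (17). If $(p^*,z^*)=0$, all these limits vanish, so $a_k^*\to0$ weak\*. The SNC property of $Q$ then gives $\|z_k^*\|\to0$ and $\|p_k^*-a_k^*\|\to0$. Since $\|a_k^*\|\le L\|z_k^*\|$, we get $\|p_k^*\|\to0$, and $F$ is SNC. □
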